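# Limits of the Polynomial Datalog-First Chase: A Dichotomy for Constraint Queries and ALC Instance Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forall-existential rules, such as the bridge rules of contextualized RDF, are commonly evaluated by forward chaining. If Datalog rules are given priority, a chase of polynomial length can answer queries that Datalog cannot express. We show that this gain disappears for *constraint queries*, which include the complements of all finite-domain constraint satisfaction problems and all instance queries over $\mathcal{ALC}$ ontologies. Either such a query is expressible in Datalog, or every rule set expressing it has databases of size at most $n$ on which every *layered* chase needs $2^{\Omega(n^{1/15})}$ terms. A layered chase works in rounds, with any order inside a round and any interleaving of Datalog rules. It follows that rule sets whose Datalog-first chase sequences are all polynomial do not capture the homomorphism-closed PTIME queries: they cannot express unsolvability of linear equations modulo 2. It also follows that the existence of such a rule set for a given $\mathcal{ALC}$ instance query is NEXPTIME-complete. No complexity assumption is used. The lower bound is not claimed for non-layered orders or for the core chase.

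**Keywords:** Forall-existential rules, Quad-systems, Chase, Expressive power, Constraint satisfaction, Description logics

## 1 Introduction

Forward chaining answers a query by first materializing the consequences of the data. If the rules can create blank nodes, this process, called the *chase*, may be very long or infinite. Much work has therefore gone into finding expressive classes of rules with a small chase. For contextualized RDF, Joseph, Kuper, Mossakowski and Serafini [15] proposed a chain of such classes. It starts with range restricted (RR) quad-systems, which create no blank nodes, and continues with csafe, msafe and safe quad-systems.

How far can this programme go? In particular, can blank node creation make forward chaining tractable for OWL reasoning tasks that Datalog cannot handle?

Rule sets whose Skolem chase always terminates express only Datalog queries [17, 20]. Rule sets whose restricted chase always terminates express all decidable homomorphism-closed queries [7], but with no polynomial bound. Between these lies the result of Krötzsch, Marx and Rudolph [16] that a polynomial *Datalog-first* chase can go beyond Datalog. This leaves open the possibility that it answers every homomorphism-closed PTIME query. We show that it does not, and we determine its exact power on a large class of queries.

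The contributions are the following.

1. We prove a dichotomy for constraint queries (Theorem 1). Either Datalog suffices, or every rewriting into forall-existential rules needs $2^{\Omega(n^{1/15})}$ terms in every layered chase. The rewriting may use auxiliary predicates of any arity and need not satisfy any acyclicity condition.
2. We give a homomorphism-closed PTIME query that has no rewriting whose Datalog-first chase sequences are all polynomial (Corollary 2).
3. We show that the existence of such a rewriting is NEXPTIME-complete for $\mathcal{ALC}$ instance queries (Corollary 3).
4. We show that, for these queries, bridge rules with a polynomial dChase are no more expressive than RR bridge rules (Corollary 4).

The proof uses a highly symmetric solvable system of linear equations and a *twist* of it, which looks the same locally but is unsolvable. While the chase of the first system stays small, the twist can be extended to the blank nodes that matter. In the end, this gives a model of the rules in which the unsolvability of the second system goes undetected.

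Section 2 gives the background. Section 3 defines layered runs and states the dichotomy. Section 4 introduces twists, Section 5 carries them through the chase, and Section 6 constructs the hard databases. Section 7 proves the dichotomy and its consequences. Related work is discussed in Section 8, and Section 9 concludes.

## 2 Rules, Quad-Systems and Constraint Queries

**Instances.** A *term* is a constant or a null (blank node). An *instance* is a set of atoms over terms. A *database* $D$ is a finite instance without nulls, and its size is its number of atoms.

The finitely many constants occurring in the rules and queries under discussion are called *named*. The set $\mathrm{dom}(I)$ consists of the terms of $I$ and the named constants. A *homomorphism* between instances preserves atoms and fixes the named constants. It may move other constants.

An instance $X$ is a *retract* of $I$ if there are homomorphisms $\iota:X\to I$ and $\rho:I\to X$ with $\rho\iota=\mathrm{id}$.

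**Rules.** A *forall-existential rule* has the form
$$\mathit{body}(\vec x,\vec z)\to\exists\vec y\ \mathit{head}(\vec x,\vec y),$$
where body and head are conjunctions of atoms, and the variables $\vec x$ occur in the body. It is a *Datalog rule* if $\vec y$ is empty. Rule sets are finite.

A *trigger* on $I$ is a pair $\tau=(r,\mu)$, where $\mu$ maps the body of the rule $r$ into $I$. It is *satisfied* in an instance if $\mu$ extends to a match of the head there. *Applying* it adds the set $\mathit{head}(\tau)$, obtained from $\mu$ with a fresh null $y^\tau$ for each existential variable $y$. An instance satisfies a rule if it satisfies all triggers of that rule. A retract of $I$ satisfies every rule that $I$ satisfies: send the match along $\iota$, and bring the witnesses back along $\rho$.

For a Boolean conjunctive query (CQ) $q$, we write $D,R\models q$ if $q$ holds in every instance that contains $D$ and satisfies $R$. If $q$ holds in an instance obtained from $D$ by applying triggers of $R$, then $D,R\models q$.

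**Quad-systems.** As in [15], a quad $\mathit{ctx}:(s,p,o)$ is read as a ternary atom $\mathit{ctx}(s,p,o)$, and the local inference rules of the contexts are counted among the bridge rules. Bridge rules are thus forall-existential rules over ternary predicates, and the RR ones are Datalog rules.

**Definition 1 (Constraint query).** Let $\sigma$ be a finite signature, and let $\mathcal B$ be a finite set of finite $\sigma$-structures, called *templates*.

- The *Boolean constraint query* of $\mathcal B$ holds on a $\sigma$-database $D$ iff $D$ has no homomorphism to any template.
- If each template $\mathbb B$ has a marked element $b$, the *unary constraint query* of $\mathcal B$ returns the constants $a$ of $D$ for which there is no homomorphism $(D,a)\to(\mathbb B,b)$ to any template.

Homomorphisms to templates need only preserve atoms and, in the unary case, send $a$ to $b$.

**Definition 2 (Rewriting).** A *rewriting* of a query $Q$ is a rule set $R$ together with a CQ $q$ that has the following property. On every $\sigma$-database $D$ avoiding the constants of $R$ and $q$, the answers to $Q$ are exactly the tuples $\vec a$ from $D$ with $D,R\models q(\vec a)$. It is a *Datalog rewriting* if $R$ consists of Datalog rules.

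**Two known results.** For a prime $p$, let $\mathbb L_p$ be the structure on $\mathbb Z_p$ with the relations $y=x+1$ and $\pm x_1\pm\dots\pm x_j=0$, for $1\le j\le6$.

A *pp-power* of a structure $\mathbb A$ is a structure on some power $A^d$ of its domain whose relations are defined in $\mathbb A$ by CQs with equality. We say that $\mathbb A$ *pp-constructs* every structure that is homomorphically equivalent to one of its pp-powers.

**Fact 1** ([3, 2]; see [18, Theorem 2.3]). *Let $\mathbb A$ be finite. The class of databases without a homomorphism to $\mathbb A$ is definable in Datalog iff there is no prime $p$ such that $\mathbb A$ pp-constructs $\mathbb L_p$. If it is definable and the relations of $\mathbb A$ are at most binary, then derived predicates of arity at most two suffice.*

In [18] this is stated with $(\mathbb Z_p;\ x+y+z=0,\ x+y+z=1)$ in place of $\mathbb L_p$. The two structures pp-construct each other; to obtain $\mathbb L_p$, represent each value as a difference of two elements. Since pp-constructibility is transitive [4], the statements agree. The last sentence of Fact 1 is the collapse to width $(2,3)$.

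An *$\mathcal{ALC}$ instance query* asks for the certain instances of a concept name under a fixed ontology in the description logic $\mathcal{ALC}$, a fragment of OWL. The data range over a fixed signature of unary and binary predicates.

**Fact 2** ([5]). *Every $\mathcal{ALC}$ instance query is a unary constraint query. Deciding whether it has a Datalog rewriting is NEXPTIME-complete.*

## 3 Query Answering by Layered Runs

The *restricted chase* applies only unsatisfied triggers. It is *Datalog-first* if existential rules are applied only when all Datalog rules are satisfied. We call a rewriting *tractable* if the length of all its Datalog-first sequences is bounded by a polynomial in the size of the database.

**Definition 3 (Round, layered run).** Let $R'\subseteq R$, and let $\Pi\subseteq R$ consist of Datalog rules. An *$(R',\Pi)$-round* from $I$ to $I'$ is a finite sequence of trigger applications such that:

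1. each applied trigger is either a trigger of $R'$ on $I$, or a trigger of $\Pi$ on the current instance;
2. $I'$ satisfies $\Pi$ and all triggers of $R'$ on $I$.

A *layered run* on $D$ is a finite sequence of rounds leading from $D$ to an instance $I$ that satisfies $R$. Its *size* is $|\mathrm{dom}(I)|$.

The sets $R'$ and $\Pi$ may change from round to round. These sets and the order of applications may depend on $D$ in any way. Triggers that have become satisfied may be skipped.

*Example 1.* Consider the rules
$$V(x)\to\exists y\ \mathit{In}(x,y),\qquad \mathit{In}(x,y)\wedge \mathit{Link}(x,x')\to \mathit{In}(x',y)$$
on an undirected graph. With the second rule in $\Pi$, one round can create a single null for each connected component. So a round can form quotients. Later rounds can build on these nulls, and there is no bound on the nesting depth.

**Proposition 1.** *(i) A terminating dChase sequence in the sense of [15] is a layered run. (ii) A tractable rewriting has a layered run of polynomial size on every database.*

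*Proof.* (i) The dChase gives level $0$ to the input, and level $j+1$ to a new atom produced from a body of level $j$. It always applies an unsatisfied trigger of least level. Hence its applications of level $j$ form an $(R,\emptyset)$-round.

(ii) Let $\Pi$ contain all Datalog rules of $R$, and first close $D$ under $\Pi$. Then repeat the following round. List the triggers on the current instance, and apply each one that is still unsatisfied when its turn comes, closing under $\Pi$ after each application. This is a Datalog-first sequence, so it ends after polynomially many steps. ∎

**Theorem 1 (Dichotomy).** *For every constraint query $Q$, exactly one of the following holds.*

*(a) $Q$ has a Datalog rewriting.*

*(b) For every rewriting $(R,q)$ of $Q$ there are databases $D_k$, for $k\ge12$, with $O(k^{15})$ atoms, such that every layered run of $R$ on $D_k$ has size greater than $2^k$.*

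The constant in the $O$-notation depends on $Q$, $R$ and $q$. From now on, $v\ge1$ bounds the arities of all predicates, and the numbers of variables in all rules and queries, under discussion.

## 4 Supports and Twists

Fix a finite set $\mathcal F$ and an integer $m\ge2$. The elements of $T=\mathcal F\times\{1,\dots,m\}$ are called *tokens*. Let $\mathrm{Sym}$ be the group of all permutations of $T$ that preserve the first coordinate.

**Definition 4 (Token group).** A *token group* consists of:

- a finite group $G$ acting on $T$, whose image in the permutations of $T$ is $\mathrm{Sym}$; the kernel of this action is denoted $N$;
- subgroups $N_t\le N$, for $t\in T$, with $gN_tg^{-1}=N_{gt}$ for all $g\in G$.

For $S\subseteq T$, let $N(S)$ be the subgroup generated by the $N_t$ with $t\notin S$. It is normal in $N$.

A *$G$-instance* is a finite instance $X$ on which $G$ acts by automorphisms. The *support* of a term $u$ is
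$$\mathrm{supp}(u)=\{t\in T: N_t\text{ does not fix }u\}.$$
The support of a tuple is the union of the supports of its entries. We call $X$ *$k$-bounded* if the support of every term has at most $k$ elements.

Note that $N(\mathrm{supp}(u))$ fixes $u$, and that $\mathrm{supp}(gu)=g\,\mathrm{supp}(u)$. In particular, $N$ preserves supports.

**Lemma 1 (Gap).** *Let $u$ be a term of a $G$-instance $X$ with $|\mathrm{dom}(X)|\le2^k$. If $|\mathrm{supp}(u)|\le m/2$, then $|\mathrm{supp}(u)|\le k$.*

*Proof.* Let $s_F$ be the number of tokens of $\mathrm{supp}(u)$ with first coordinate $F$. The number of images of $\mathrm{supp}(u)$ under $\mathrm{Sym}$ is
$$\prod_F\binom m{s_F}\ \ge\ \prod_F2^{s_F}\ =\ 2^{|\mathrm{supp}(u)|}.$$
These images are the supports of distinct terms. ∎

**Definition 5 (Twist).** A *twist of width $w$* for $G$ is a family of elements $c(S,S')\in N$, for $S'\subseteq S\subseteq T$ with $|S|\le w$, such that
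$$c(S,S'')\equiv c(S,S')\,c(S',S'')\pmod{N(S'')}\qquad\text{whenever }S''\subseteq S'\subseteq S.\tag{1}$$

Let $X$ be a $k$-bounded $G$-instance, and let $w\ge vk$. For $|S|\le w$, define the *chart* $c_S$ on the terms with support contained in $S$ by
$$c_S(u)=c(S,\mathrm{supp}(u))\,u .$$
It permutes these terms, preserves supports, and fixes every term that $G$ fixes. By (1),
$$c_S(u)=c(S,S')\,c_{S'}(u)\qquad\text{whenever }\mathrm{supp}(u)\subseteq S'\subseteq S.\tag{2}$$

The *twisted instance* $X^c$ consists of the atoms $P(\vec u)$ over $\mathrm{dom}(X)$ such that $P(c_S(\vec u))\in X$. Here $S$ is any set of at most $w$ tokens containing $\mathrm{supp}(\vec u)$. The choice of $S$ does not matter, by (2) and because $N$ acts by automorphisms.

**Lemma 2 (Transfer).** *Let $X$ be $k$-bounded, and let $c$ have width $w\ge vk$.*

*(i) A Boolean CQ with at most $v$ variables that holds in $X^c$ also holds in $X$.*

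*(ii) A rule with at most $v$ variables that holds in $X$ also holds in $X^c$. Its head may contain equalities.*

*Proof.* Let $\vec u$ be a match in $X^c$ of the query or of the rule body, and let $S=\mathrm{supp}(\vec u)$. Then $c_S(\vec u)$ is a match in $X$. This proves (i).

For (ii), choose witnesses $\vec z$ for the match $c_S(\vec u)$ in $X$. The set $S^*=S\cup\mathrm{supp}(\vec z)$ has at most $vk$ elements. Put $g=c(S^*,S)$. By (2), $g\vec z$ is a tuple of witnesses for the match $g\,c_S(\vec u)=c_{S^*}(\vec u)$. Its support lies in $S^*$. Hence $c_{S^*}^{-1}(g\vec z)$ is a tuple of witnesses for $\vec u$ in $X^c$. ∎

## 5 Carrying a Twist Through a Round

Lemma 2 cannot be applied directly to the result of a chase, because skipping satisfied triggers breaks symmetry. Passing to a core does not repair this.

*Example 2.* Let a rule with body $\mathit{Link}(x,x')$ create a directed cycle $y_0,y_1,y_2,y_3$, together with atoms $A(y_0,x)$, $A(y_1,x')$, $A(y_2,x)$ and $A(y_3,x')$. On the database $\{\mathit{Link}(a,b),\mathit{Link}(b,a)\}$, one application satisfies both triggers. The symmetry exchanging $a$ and $b$ has order two, but its extensions to the result both have order four. So the action of the original group does not extend.

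We therefore enlarge the group in each round. The next lemma shows that the twist can follow.

**Lemma 3 (Round lemma).** *Let $m\ge2vk$ and $w\ge vk$. Suppose that:*

- *a round leads from $I$ to $I'$, and $|\mathrm{dom}(I')|\le2^k$;*
- *$X$ is a $k$-bounded $G$-instance and a retract of $I$;*
- *$c$ is a twist of width $w$ for $G$.*

*Then there are a token group $G'$ on the same tokens, a twist $c'$ of width $w$ for $G'$, and a $k$-bounded $G'$-instance $W$, such that $W$ is a retract of $I'$ and $X^c\subseteq W^{c'}$.*

*Proof.* Let the round have parameters $(R',\Pi)$, and let $\mathcal T$ be the set of all triggers of $R'$ on $X$. Let $Y$ be the closure under $\Pi$ of
$$X\cup\bigcup_{\tau\in\mathcal T}\mathit{head}(\tau).$$
The group $G$ permutes $\mathcal T$. It acts on the finite instance $Y$ by automorphisms, with $g\,y^\tau=y^{g\tau}$. Induction on Datalog derivations gives:

> **(H)** Let $J$ satisfy $\Pi$. A map $\mathrm{dom}(Y)\to\mathrm{dom}(J)$ fixing the named constants is a homomorphism as soon as it preserves the atoms of $X$ and of each $\mathit{head}(\tau)$.

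Among the endomorphisms of $Y$ that fix $\mathrm{dom}(X)$ pointwise, choose one with smallest image. Let $\theta$ be an idempotent power of it, and let $W$ be the subinstance of $Y$ induced on the image of $\theta$. Then $X\subseteq W$, and $W$ satisfies $\Pi$.

By minimality, every endomorphism of $W$ that fixes $\mathrm{dom}(X)$ pointwise is bijective, and hence an automorphism. Let $K$ be the group of these automorphisms.

**Claim 1.** *$W$ is a retract of $I'$. In particular, $|\mathrm{dom}(W)|\le2^k$.*

Let $\iota:X\to I$ and $\rho:I\to X$ satisfy $\rho\iota=\mathrm{id}$. For $\tau=(r,\mu)\in\mathcal T$, the trigger $(r,\iota\mu)$ is satisfied in $I'$. Send the nulls $y^\tau$ to its witnesses. By (H), this extends $\iota$ to a homomorphism $\iota':Y\to I'$.

Conversely, whenever the round applies a trigger $(r,\mu)$ of $R'$ on $I$, send the new nulls to those of $(r,\rho\mu)\in\mathcal T$. Since $Y$ satisfies $\Pi$, induction along the round shows that this extends $\rho$ to a homomorphism $\rho':I'\to Y$.

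The restriction $\alpha$ of $\theta\rho'\iota'$ to $W$ fixes $\mathrm{dom}(X)$ pointwise, so $\alpha\in K$. The maps $\iota'|_W$ and $\alpha^{-1}\theta\rho'$ prove the claim.

Now let $\Delta=\mathrm{dom}(W)\setminus\mathrm{dom}(X)$, and let $\Delta_\tau$ be the set of nulls $y^\tau$ that lie in $\Delta$. For $\alpha\in K$ and $A\subseteq\Delta$, let $\alpha^A$ be the map that agrees with $\alpha$ on $A$ and is the identity elsewhere.

**Claim 2.** *There is a partition of $\Delta$ into sets, called fibres, such that:*

- *each fibre lies in some $\Delta_\tau$;*
- *$K$ is the direct product of the groups $K_\Phi=\{\alpha^\Phi:\alpha\in K\}$ over all fibres $\Phi$;*
- *every automorphism of $W$ that preserves the set $\mathrm{dom}(X)$ permutes the fibres.*

Call $A\subseteq\Delta$ *detachable* if $\alpha^A\in K$ for all $\alpha\in K$. Such a set is $K$-invariant, since $\alpha^A$ is bijective. Detachable sets are closed under complement and intersection, because
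$$\alpha^{\Delta\setminus A}=\alpha(\alpha^A)^{-1}\qquad\text{and}\qquad\alpha^{A\cap B}=(\alpha^A)^B.$$
Let the fibres be the minimal nonempty detachable sets. They partition $\Delta$ and give the product decomposition. An automorphism preserving $\mathrm{dom}(X)$ normalizes $K$, so it permutes the fibres.

It remains to show that each $\Delta_\tau$ is detachable. Given $\alpha\in K$, let $f$ be $\alpha\theta$ on the nulls $y^\tau$, and $\theta$ on all other terms of $Y$. On $\mathit{head}(\tau)$, the map $f$ agrees with the homomorphism $\alpha\theta$. On $X$ and on all other heads, it agrees with $\theta$. By (H), $f$ is a homomorphism $Y\to W$. Its restriction to $W$ is $\alpha^{\Delta_\tau}$, which therefore belongs to $K$. This proves the claim.

Define
$$G'=\{(\alpha,g)\in\mathrm{Aut}(W)\times G:\ \alpha\text{ and }g\text{ agree on }\mathrm{dom}(X)\}.$$
This group acts on $W$ through $\alpha$ and on $T$ through $g$. Let $\pi:G'\to G$ be the projection. We identify its kernel with $K$, and call the elements of $\pi^{-1}(g)$ the *lifts* of $g$.

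**Claim 3.** *Every $g\in G$ has a lift. If $g\tau=\tau$, then some lift of $g$ fixes $\Delta_\tau$ pointwise.*

The restriction of $\theta g$ to $W$ is an endomorphism that agrees with $g$ on $\mathrm{dom}(X)$. Some positive power of it fixes $\mathrm{dom}(X)$ pointwise, so it is an automorphism. If $g\tau=\tau$, then both $g$ and $\theta$ fix $\Delta_\tau$ pointwise. This proves the claim.

For a fibre $\Phi$, let $H_\Phi\le G$ consist of the elements that have a lift fixing $\Phi$ pointwise. Two lifts of the same element differ by an element of $K$. With Claim 2, this gives:

> **(F)** If $h\in G'$ and $\pi(h)\in H_\Phi$, then $h$ agrees on $\Phi$ with an element of $K_\Phi$.

Define
$$S_\Phi=\{t:N_t\not\subseteq H_\Phi\},$$
$$N'_t=\{h\in\pi^{-1}(N_t): h\text{ fixes pointwise every fibre }\Phi\text{ with }t\notin S_\Phi\}.$$

**Claim 4.** *With these subgroups, $G'$ is a token group and $W$ is $k$-bounded. The terms of $X$ keep their supports.*

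By Claim 3, $G'$ induces $\mathrm{Sym}$ on $T$, with kernel $N'=\pi^{-1}(N)$. If $h$ is a lift of $g$, then $H_{h\Phi}=gH_\Phi g^{-1}$. Hence $S_{h\Phi}=gS_\Phi$ and $hN'_th^{-1}=N'_{gt}$. So $G'$ is a token group.

By (F), any lift of an element of $N_t$ can be corrected, one fibre at a time, to an element of $N'_t$. Thus $\pi(N'_t)=N_t$, and the terms of $X$ keep their supports.

Let $u\in\Phi\subseteq\Delta_\tau$, where $\tau=(r,\mu)$. If a token $t$ is outside the supports of the at most $v$ values of $\mu$, then $N_t$ fixes $\tau$. Claim 3 then gives $t\notin S_\Phi$. Since $\mathrm{supp}(u)\subseteq S_\Phi$, we obtain $|\mathrm{supp}(u)|\le vk\le m/2$. Claim 1 and Lemma 1 now give $|\mathrm{supp}(u)|\le k$.

**Claim 5.** *Suppose $\pi(h)\in N(S)$, and $h$ fixes pointwise every fibre with $S_\Phi\subseteq S$. Then $h\in N'(S)$.*

The group $N'(S)$ fixes these fibres pointwise, and $\pi$ maps it onto $N(S)$. After multiplying $h$ by an element of $N'(S)$, we may therefore assume $h\in K$. Then $h$ is a product of elements of groups $K_\Phi$ with $S_\Phi\not\subseteq S$. For any $t\in S_\Phi\setminus S$, we have $K_\Phi\subseteq N'_t\subseteq N'(S)$. This proves the claim.

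**Claim 6.** *There is a twist $c'$ of width $w$ for $G'$ with $\pi(c'(S,S'))=c(S,S')$.*

Choose arbitrary lifts $\hat c(S,S')$ of the elements $c(S,S')$. For $U\subseteq T$, let $\Delta[U]$ be the union of the fibres with $S_\Phi=U$. These sets are pairwise disjoint and $N'$-invariant.

Fix $S'\subseteq S$. For $U\subseteq S'$, put
$$h_U=\hat c(S,S')^{-1}\,\hat c(S,U)\,\hat c(S',U)^{-1}.$$
By (1), $\pi(h_U)\in N(U)$. Moreover, $N(U)\subseteq H_\Phi$ whenever $S_\Phi=U$. By (F) and Claim 2, a single element $\kappa\in K$ agrees with $h_U$ on $\Delta[U]$ for every $U\subseteq S'$. Set $c'(S,S')=\hat c(S,S')\kappa$. Then
$$c'(S,S')\text{ acts on }\Delta[U]\text{ as }\hat c(S,U)\,\hat c(S',U)^{-1},\qquad\text{for all }U\subseteq S'.\tag{3}$$

For $S''\subseteq S'\subseteq S$, consider $c'(S,S'')^{-1}c'(S,S')c'(S',S'')$. By (1), it projects into $N(S'')$. By (3), it fixes $\Delta[U]$ pointwise for all $U\subseteq S''$. By Claim 5, it lies in $N'(S'')$. So $c'$ is a twist.

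Finally, Claims 4 and 6 show that the charts of $c'$ and $c$ agree on $\mathrm{dom}(X)$. Since $X\subseteq W$, we get $X^c\subseteq W^{c'}$. ∎

Neither $k$ nor $w$ deteriorates in Lemma 3. It can therefore be applied to any number of rounds.

## 6 Hard Databases

Fix a prime $p$, and integers $w\ge72$ and $m\ge2$.

### 6.1 A Twist on the Three-Dimensional Grid

Consider the grid with vertex set $\{1,\dots,\ell\}^3$, where $\ell=5w+1$. Let $\mathcal F$ be its set of *faces*, that is, unit squares. Each vertex lies on at most 12 faces.

Orient the edges and faces. We use chains with coefficients in $\mathbb Z_p$ and the usual boundary map $\partial$. We write $[e:x]$ for the coefficient of the vertex $x$ in $\partial e$, and $[F:e]$ for the coefficient of the edge $e$ in $\partial F$.

Let $S$ be a set of at most $w$ tokens.

- A face $F$ is *$S$-marked* if $S$ contains a token $(F,i)$.
- A number in $\{1,\dots,\ell\}$ is *$S$-free* if it is not a coordinate of any corner of an $S$-marked face.
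- A vertex is *$S$-free* if its three coordinates are.
- An edge is *$S$-free* if its two constant coordinates are.

Each marked face excludes at most five numbers, so $S$-free vertices exist. Whatever is $S$-free is also $S'$-free for $S'\subseteq S$.

**Lemma 4.** *(i) Any two $S$-free vertices are joined by a path of $S$-free edges. (ii) Every 1-cycle on $S$-free edges is the boundary of a 2-chain that vanishes on the $S$-marked faces.*

*Proof.* Let $A$ be the set of $S$-free numbers. The $S$-free edges form a subdivision of the grid graph on $A^3$, with pendant paths attached. This graph is connected, which gives (i). Its cycle space is generated by the boundaries of the elementary rectangles of that grid. Each such rectangle lies in a plane whose constant coordinate is $S$-free. It is therefore a union of unmarked faces, which gives (ii). ∎

For a 2-chain $z$, define $z^*\in\mathbb Z_p^T$ by $z^*(F,i)=z(F)$. The group $\mathrm{Sym}$ acts on $\mathbb Z_p^T$ by permuting coordinates, and it fixes each $z^*$. Put
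$$N=\mathbb Z_p^T\,/\,\{z^*:\partial z=0\},\qquad G=N\rtimes\mathrm{Sym}.$$
Let $N_t$ be generated by the image of the unit vector at $t$. This makes $G$ a token group.

Fix a vertex $o$. For each $S$ with $|S|\le w$, choose an $S$-free vertex $x_S$ and a 1-chain $y_S$ with $\partial y_S=x_S-o$.

For $S'\subseteq S$, Lemma 4(i) gives a chain $f(S,S')$ on $S'$-free edges with boundary $x_S-x_{S'}$. Lemma 4(ii), applied to the empty set of tokens, then gives a 2-chain $z(S,S')$ with
$$\partial z(S,S')=y_S-y_{S'}-f(S,S').\tag{4}$$
Let $c(S,S')$ be the image of $z(S,S')^*$ in $N$.

**Lemma 5.** *The family $c$ is a twist of width $w$.*

*Proof.* For $S''\subseteq S'\subseteq S$, put $z=z(S,S'')-z(S,S')-z(S',S'')$. By (4), $\partial z$ is a cycle on $S''$-free edges. By Lemma 4(ii), $\partial z=\partial z'$ for a chain $z'$ vanishing on the $S''$-marked faces. So $z^*$ and $z'^*$ have the same image in $N$. That image lies in $N(S'')$, because $z'^*$ vanishes on $S''$. ∎

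### 6.2 A Solvable System with an Unsolvable Twist

We define a system of equations $L$, viewed as an instance over the signature of $\mathbb L_p$. Its unknowns are the symbols $u_{e,\lambda,\gamma}$. Here $e$ is an edge, $\lambda$ maps the faces containing $e$ to $\{1,\dots,m\}$, and $\gamma\in\mathbb Z_p$. There are two kinds of equations.

- For each unknown, the *successor equation* $u_{e,\lambda,\gamma+1}=u_{e,\lambda,\gamma}+1$.
- For each vertex $x$, each map $\lambda$ from the faces containing $x$ to $\{1,\dots,m\}$, and each family $(\gamma_e)_{e\ni x}$ with $\sum_e[e:x]\gamma_e=0$, the *vertex equation*
$$\sum_{e\ni x}[e:x]\;u_{e,\lambda|_e,\gamma_e}=0 .$$

Here $\lambda|_e$ is the restriction of $\lambda$ to the faces containing $e$. The system has $O(w^3m^{12})$ equations.

Let $\mathrm{Sym}$ act on the unknowns by changing $\lambda$. Let $\xi\in\mathbb Z_p^T$ act by adding
$$\sum_{F\ni e}[F:e]\,\xi(F,\lambda(F))$$
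to $\gamma$. Both actions preserve $L$; for the second this follows from $\partial\partial=0$. The vector $z^*$ adds $(\partial z)(e)$ to $\gamma$, so it acts trivially when $\partial z=0$. Thus $L$ is a $G$-instance.

The support of $u_{e,\lambda,\gamma}$ is $\{(F,\lambda(F)):F\ni e\}$. The unknowns of any one equation have a joint support of size at most 12.

**Lemma 6.** *$L$ has a solution in $\mathbb Z_p$, and $L^c$ has none.*

*Proof.* The assignment $u_{e,\lambda,\gamma}\mapsto\gamma$ solves $L$.

For $L^c$, we use only the unknowns whose $\lambda$ is constantly $1$, and write them $u_{e,\gamma}$. Let $S_e$ be their support, and put $\eta_e=y_{S_e}(e)$.

Fix a vertex $x$, and let $S=\bigcup_{e\ni x}S_e$. An edge $e$ is not $S_e$-free, so $f(S,S_e)$ vanishes on $e$. Hence (4) gives
$$c_S(u_{e,\gamma})=u_{e,\ \gamma-\eta_e+y_S(e)}\qquad\text{for }e\ni x.$$
In particular, $L^c$ contains the successor equations for these unknowns.

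Let $\delta_x$ be $1$ if $x=o$, and $0$ otherwise. The vertex $x$ is not $S$-free, so $x\ne x_S$ and $\sum_e[e:x]\,y_S(e)=-\delta_x$. Therefore $L^c$ contains the equation $\sum_e[e:x]\,u_{e,\gamma_e}=0$ whenever
$$\sum_e[e:x]\,(\gamma_e-\eta_e)=\delta_x .$$
Such values $\gamma_e$ exist for every $x$.

By the successor equations, a solution of $L^c$ has the form $u_{e,\gamma}\mapsto\beta_e+\gamma-\eta_e$ for some $\beta_e\in\mathbb Z_p$. It follows that $\sum_e[e:x]\beta_e+\delta_x=0$ for every vertex $x$. Sum over all vertices. Each $\beta_e$ cancels, and we obtain $1=0$. ∎

### 6.3 From Linear Equations to Other Templates

For a template $\mathbb B$ with marked element $b$, let $\mathbb B^+$ be $\mathbb B$ with an additional unary relation $M=\{b\}$. Let $a$ be a fresh constant, which we count as named. In the Boolean case, put $\mathbb B^+=\mathbb B$ and ignore $a$, $b$ and $M$.

**Lemma 7.** *Suppose that $\mathbb B^+$ pp-constructs $\mathbb L_p$. For all sufficiently large $w$ and all $m\ge2$, there is a $\sigma$-database $D$ with $O(w^3m^{12})$ atoms that is a 12-bounded $G$-instance and satisfies:*

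*(i) there is a homomorphism $(D,a)\to(\mathbb B,b)$;*

*(ii) there is no homomorphism $(D^c,a)\to(\mathbb B,b)$;*

*(iii) both $D$ and $D^c$ contain a copy of the atoms of $\mathbb B$, with $b$ renamed to $a$.*

*Proof.* Take a $d$-dimensional pp-power of $\mathbb B^+$ that is homomorphically equivalent to $\mathbb L_p$. Let $\varphi_P$ define its relation $P$. We may assume that each quantified variable of $\varphi_P$ occurs in a relational atom. We read each atom $M(y)$ as the equality $y=a$.

Start with the following elements:

- the constant $a$;
- elements $(u,1),\dots,(u,d)$ for each unknown $u$ of $L$;
- a fresh copy of the quantified variables of $\varphi_P$ for each atom $P(\vec u)$ of $L$.

For each atom $P(\vec u)$, insert the $\sigma$-atoms of $\varphi_P$ on the corresponding elements, and identify elements as its equalities require. The class of $a$ is called $a$, and the other classes become fresh constants. Finally, add a copy of the atoms of $\mathbb B$, with $b$ renamed to $a$ and all other elements fresh. This is $D$.

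The action of $G$ on $L$ induces an action on $D$, which we take to be trivial on the copy of $\mathbb B$. Each initial element is fixed by all but at most 12 of the groups $N_t$. The same then holds for its class, so $D$ is 12-bounded. A solution of $L$ yields (i). Charts fix the copy of $\mathbb B$, which yields (iii).

For (ii), take the signatures of $L$ and $D$ to be disjoint. Let $J$ be $L\cup D$ together with atoms $\mathit{Copy}_i(u,[u,i])$, where $[u,i]$ is the class of $(u,i)$. This is a 12-bounded $G$-instance. It satisfies the rules
$$P(x_1,\dots,x_j)\to\exists\vec y\ \Big(\varphi_P(\vec y)\wedge\bigwedge_{s\le j,\ i\le d}\mathit{Copy}_i(x_s,y_{s,i})\Big),$$
$$\mathit{Copy}_i(x,y)\wedge \mathit{Copy}_i(x,y')\to y=y'.$$
These rules do not depend on $w$ or $m$. For large $w$, Lemma 2 shows that $J^c$ satisfies them too. Its parts over the two original signatures are $L^c$ and $D^c$.

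Suppose $h:(D^c,a)\to(\mathbb B,b)$ is a homomorphism, and extend it arbitrarily to the remaining terms of $J$. Send each unknown of $L^c$ to the $d$-tuple of $h$-images of its copies. By the two rules, this is a well-defined homomorphism from $L^c$ to the pp-power. Hence $L^c$ maps to $\mathbb L_p$, contradicting Lemma 6. ∎

## 7 The Dichotomy and Its Consequences

*Proof of Theorem 1.* A Datalog rewriting has layered runs that create no nulls, so (a) and (b) exclude each other.

We may discard any template whose marked element occurs in no atom. We may also discard templates, one at a time, until none maps homomorphically to another, respecting marked elements. Neither step changes $Q$.

Suppose first that no $\mathbb B^+$ pp-constructs any $\mathbb L_p$. Fact 1 gives a Datalog program for each $\mathbb B^+$. In the unary case, give each derived predicate an additional argument $x$ ranging over the constants of the database, and eliminate each atom $M(y)$ by identifying $y$ with $x$. The goal of the resulting program holds for $a$ iff $(D,a)$ does not map to $(\mathbb B,b)$. The conjunction of these goals gives (a).

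Otherwise, some $\mathbb B^+$ pp-constructs some $\mathbb L_p$. Let $(R,q)$ be a rewriting of $Q$. Choose $v$ large enough for $R$ and $q$, and so that Lemma 7 applies to all $w\ge12v$. For $k\ge12$, put $w=vk$ and $m=2vk$. Let $D_k=D$ be the database of Lemma 7, with its constants chosen outside $R$ and $q$. It has $O(k^{15})$ atoms.

By Lemma 7(i), $a$ is not an answer on $D$. By (ii), $(D^c,a)$ does not map to $(\mathbb B,b)$. By (iii), it maps to no other template either. Hence
$$D,R\not\models q(a)\qquad\text{and}\qquad D^c,R\models q(a).\tag{5}$$

Suppose a layered run on $D$ ends in an instance $I$ with $|\mathrm{dom}(I)|\le2^k$. Start with $X=D$, and apply Lemma 3 to each round in turn. We obtain a token group, a twist $c'$ of width $w$, and a $k$-bounded retract $W$ of $I$ with $D^c\subseteq W^{c'}$.

The instance $I$ satisfies $R$, and by (5) it does not satisfy $q(a)$. The same holds for its retract $W$. By Lemma 2, it also holds for $W^{c'}$. Since $W^{c'}$ contains $D^c$, this contradicts (5). So (b) holds. ∎

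**Corollary 1.** *For a constraint query $Q$, the following are equivalent:*

1. *$Q$ has a Datalog rewriting;*
2. *$Q$ has a tractable rewriting;*
3. *$Q$ has a rewriting with a layered run of size $2^{o(n^{1/15})}$ on every database of size $n$.*

*Proof.* A fixed Datalog program derives polynomially many atoms, so 1 implies 2. By Proposition 1, 2 implies 3. Condition 3 excludes case (b) of Theorem 1, so it implies 1. ∎

**Corollary 2.** *Unsolvability of systems of equations $x+y+z=0$ and $x+y+z=1$ over $\mathbb Z_2$ is a homomorphism-closed PTIME query with no tractable rewriting.*

*Proof.* It is a Boolean constraint query, and so it is closed under homomorphisms. Gaussian elimination decides it in polynomial time. By Fact 1, it has no Datalog rewriting. Apply Corollary 1. ∎

**Corollary 3.** *Deciding whether an $\mathcal{ALC}$ instance query has a tractable rewriting is NEXPTIME-complete.*

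*Proof.* Combine Corollary 1 with Fact 2. ∎

For the last consequence, store a database in one context in the usual way. An atom $A(a)$ becomes $\mathit{ctx}:(a,\texttt{rdf:type},A)$, and an atom $P(a,b)$ becomes $\mathit{ctx}:(a,P,b)$.

**Corollary 4.** *Suppose an $\mathcal{ALC}$ instance query is answered by a fixed set of bridge rules and a fixed contextualized CQ, with a dChase of polynomial size on all such inputs. Then it is also answered by a set of RR bridge rules. Both rule sets may use auxiliary contexts.*

*Proof.* Add Datalog rules that translate the database into quads, and apply them in an initial round. By Proposition 1(i), the dChase completes this round to a layered run of polynomial size. So the first case in the proof of Theorem 1 applies.

By Fact 1, the programs used there can be chosen with derived predicates of arity at most two. After adding the argument $x$, these have arity at most three. Pad them with a constant and regard them as contexts. The result is a set of RR bridge rules. ∎

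## 8 Related Work

**Finite extension classes.** The quad-system classes of [15], like the acyclicity notions compared in [9], are sufficient conditions for chase termination. Theorem 1 concerns all rewritings of a constraint query. It therefore limits every condition, present or future, that guarantees a polynomial dChase or polynomial Datalog-first sequences.

**Expressive power of the chase.** The closest work is [16], which shows that tractable rewritings go beyond Datalog. Bourgaux et al. [7] characterize the terminating restricted chase without resource bounds. Hanisch and Krötzsch [14] give decidable Datalog-first classes of high complexity. These works establish what the chase can express. To our knowledge, no homomorphism-closed PTIME query was previously shown to lack a tractable rewriting.

**Constraint satisfaction.** Feder and Vardi [13] proved that linear equations are beyond Datalog. Atserias, Bulatov and Dawar [1] extended this to counting logics. Those results do not address a computation that keeps creating elements, to unbounded depth. The reduction in Section 6.3 is the standard gadget construction. The classification of templates [2, 3] and the link to description logics [5] are used as known results.

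**Choiceless computation.** Supports, and the use of orbit sizes to keep them small, go back to Blass, Gurevich and Shelah [6]; see also Dawar, Richerby and Rossman [10]. Twisting a linear system while preserving its local structure is the idea of Cai, Fürer and Immerman [8].

The closest lower bound is a recent preprint [19], which separates choiceless polynomial time with counting from PTIME by a linear-consistency query over $\mathbb F_3$. We claim no novelty for using linear systems against symmetric computation, and our proof uses no result of [19]. The additional difficulty here is that a chase makes order-dependent choices, so the symmetry group of its input need not act on its result. Lemma 3 addresses this. The dichotomy also requires the lower bound for every prime.

**Cores and covers.** Analysing homomorphisms one block of nulls at a time is due to Fagin, Kolaitis and Popa [12]. The product decomposition in Claim 2 is a finite analogue of the free finite covers of model theory [11].

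## 9 Summary and Conclusion

Table 1 places the results among the known ones.

| Requirement on all databases | Homomorphism-closed queries expressed | Constraint queries expressed |
|---|---|---|
| Skolem chase terminates | Those in Datalog [17, 20] | Those in Datalog |
| All Datalog-first sequences are polynomial | More than Datalog [16], but **not all of PTIME** | **Exactly those in Datalog** |
| Some layered run has size $2^{o(n^{1/15})}$ | **Not all of PTIME** | **Exactly those in Datalog** |
| Restricted chase terminates | All decidable ones [7] | All |

*Table 1. Expressive power of forward chaining. Bold entries are proved here.*

For constraint queries, and so for $\mathcal{ALC}$ instance queries, blank node creation does not extend the reach of polynomial layered forward chaining beyond Datalog.

Two questions remain open. The first is the optimal exponent in Theorem 1. The second is whether the dichotomy also holds for the best non-layered order, or for the size of the smallest universal model. Our proof does not settle this, because Claim 2 uses the fact that the existential triggers of a round do not depend on one another.
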